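# Workflow Search over Small Interfaces: An Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a task made of $n$ subtasks, each executed once in an order chosen by the agent. Each subtask is an arbitrary finite-horizon Markov decision process (MDP), and consecutive subtasks communicate through an interface of $m$ states. We prove that an order and a policy within $\varepsilon$ of the best over all $n!$ orders and all policies can be computed in time $\exp(\kappa_m\varepsilon^{-8m^2})$ times a fixed polynomial in the input length, where $\kappa_m$ depends only on $m$. No monotonicity, mixing or commutativity is assumed. In particular, ordering stochastic matrices of any fixed dimension has an efficient additive approximation scheme. The proof rests on a factorization of arbitrary stochastic products whose height is independent of their length. With unknown dynamics, the scheme gives a polynomial-time no-regret learner. By contrast, every search procedure that sees only returns needs exponentially many evaluations, already for $m=3$. Unless P = NP, the running time cannot be polynomial in $1/\varepsilon$ or in $m$.

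**Keywords:** Reinforcement Learning, Workflow Search, Approximation Schemes, Stochastic Matrices.

## 1. Introduction

The outcome of a subtask often depends on the condition in which earlier subtasks left the system. A machine may be hot or cold, and a network may be clean or compromised. Choosing a good order is then part of the control problem.

Jiang et al. (2026) make this order, the *workflow*, an explicit decision variable. They train a policy for each queried workflow and fit a Gaussian process to the returns. They report the largest gains when the task has low-dimensional latent structure. Their regret bound depends on a kernel's information gain, and their selection rule maximizes over all workflows. This leaves a basic question open: does low-dimensional structure in the task itself make the search over $n!$ orders tractable?

We answer it when subtasks affect one another through a few hand-off states. The problem then becomes that of ordering $n$ noncommuting Bellman operators of small dimension. Dynamic programming must remember which subtasks have been used, which takes $2^n$ states. Rounding similar subtasks together is also delicate. A transition of probability $1/n$ matters when repeated, and one misplaced subtask can destroy the whole payoff.

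Our contributions are the following.

- **Algorithm.** For every fixed interface size, we give an efficient polynomial-time approximation scheme for the joint choice of workflow and policy (Theorem 1).
- **Structure.** Every product of $m\times m$ stochastic matrices has a factorization tree of height $O_m(\log(1/\zeta))$ whose non-binary nodes have middle factors that are removable up to error $O_m(\zeta)$ (Lemma 3).
- **Learning.** With unknown dynamics, we obtain regret $\varepsilon T+\tilde O(nHS\sqrt{AT})$ against the best workflow and policy (Theorem 2).
- **Limits.** Search from returns alone needs about $(m-1)^n$ evaluations. No fully polynomial scheme exists for $m=5$ unless P = NP (Theorem 3).

## 2. Related Work

**Workflow search and task decomposition.** The options framework (Sutton et al., 1999) summarizes a subtask by its transition model, as we do. In Jiang et al. (2026), a workflow guides training through reward shaping. Here it is binding: subtasks run in the chosen order. Rohwedder and Zenklusen (2026) study a complementary regime, with large state spaces and submodular trajectory rewards, and obtain a logarithmic approximation in quasi-polynomial time.

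**Ordering operators.** Kawase et al. (2018) order compositions of scalar piecewise linear functions. Kubo et al. (2024) study the ordering of matrix products. They give exact algorithms for classes of simultaneously triangularizable $2\times2$ matrices and show that natural generalizations are NP-hard. Choosing the order in optimal stopping is NP-hard (Agrawal et al., 2020) and has efficient approximation schemes (Liu et al., 2021; Segev and Singla, 2021). Fu et al. (2018) give a scheme for dynamic programs with single-use actions and a constant-size state that never decreases. Their benchmark is an adaptive order, so their result and ours are incomparable.

**Products of stochastic matrices.** Lemma 1 adapts the width-reduction argument from the coin problem for branching programs (Brody and Verbin, 2010; Steinberger, 2013; Steinke et al., 2017). Its polylogarithmic bound is due in essence to those works. Lemma 3 is a quantitative analogue of the factorization forest theorem for finite semigroups (Simon, 1990), which Fijalkow et al. (2012) applied to a subclass of probabilistic automata. Its colorings resemble the jets of the decomposition–separation theorem (Sonin, 2008). Relaxations with few integer variables are a known route to efficient schemes (Jansen, 2010).

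The earlier ordering algorithms thus rely on a scalar, triangular or monotone state. To our knowledge, no approximation scheme was known for general stochastic matrices of fixed dimension, even without control.

## 3. Problem Formulation

The *interface* is $[m]=\{1,\dots,m\}$, with $m\ge2$. Subtask $i\in[n]$ is an MDP with layers $0,\dots,H$, at most $S$ states per layer, and at most $A$ actions. Layers $0$ and $H$ are copies of the interface.

A workflow $w$ is a permutation of $[n]$. An episode draws an interface state from $\rho$ and runs $w_1,\dots,w_n$, each from the exit state of its predecessor. The final state $s$ pays $g(s)\in[0,1]$. Write $J(\pi;w)$ for the expected payoff of a policy $\pi$, and set
$$f(w)=\max_\pi J(\pi;w),\qquad f^\star=\max_w f(w).$$

Running rewards reduce to this form by adding absorbing states $\top$ and $\bot$, with payoff 1 at $\top$ only.

- For discounted rewards $r\in[0,1]$, stop after each step with probability $1-\gamma$, moving to $\top$ with probability $r$ and to $\bot$ otherwise. The expected payoff is $1-\gamma$ times the discounted return.
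- For nonnegative rewards whose expected remaining total never exceeds $V$, move to $\top$ with probability $\varepsilon r/V$. By the Bonferroni inequalities, an expected total $R$ gives a payoff between $(1-\varepsilon)\varepsilon R/V$ and $\varepsilon R/V$. Solving to accuracy $\varepsilon^2$ then loses at most $2\varepsilon V$.

A policy for subtask $i$, allowed to remember its entry state, induces a row-stochastic $m\times m$ *transfer matrix* from entry to exit. Let $\mathcal P_i$ be the set of these matrices. Using one occupancy measure per entry state shows that $\mathcal P_i$ is the projection of an explicit polytope. Markov policies are optimal for a fixed workflow, so
$$f^\star=\max_{w}\ \max_{P_i\in\mathcal P_i}\ \rho^\top P_{w_1}\cdots P_{w_n}\,g.\tag{1}$$

We solve (1) for arbitrary nonempty sets $\mathcal P_i$ of stochastic matrices given as projections of rational polytopes. The input length is $\langle I\rangle$. Logarithms are base 2. Absolute values, minima and inequalities of matrices are entrywise. The symbol $\kappa_m$ denotes a computable constant that depends only on $m$ and may change between occurrences.

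## 4. Methodology

We describe a workflow by a tree of partial products and optimize over the number of tree nodes of each kind. These counts are fractional at a fine resolution and integral at a coarse one.

### 4.1. Two Resolutions for Transfer Matrices

For stochastic matrices $X,Y$, define
$$d_N(X,Y)=\max_{s,s'}\frac{|X(s,s')-Y(s,s')|}{\min\{X(s,s'),Y(s,s')\}+1/N}.$$
Thus $1+d_N$ is the largest ratio between corresponding entries of $X+1/N$ and $Y+1/N$. For $K\le N$ and stochastic $U,W$,
$$1+d_N(X,W)\le(1+d_N(X,Y))(1+d_N(Y,W)),\qquad d_K\le d_N,\qquad d_N(UXW,UYW)\le m\,d_N(X,Y).\tag{2}$$
The last inequality holds because $U\min(X,Y)W\le\min(UXW,UYW)$ and the column sums of $W$ are at most $m$.

Let $N\ge4$ and $\delta\le1$. Cutting each coordinate $1+NX(s,s')$ at the powers of $1+\delta$ covers the stochastic matrices by at most
$$(3\delta^{-1}\log N)^{m^2}\tag{3}$$
boxes of $d_N$-diameter at most $\delta$.

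Put $q=(m+1)^m$ and
$$\Lambda(N)=4\big(5m(\lceil\log N\rceil+4)\big)^{m-1}+2m,\qquad D(\zeta)=m\Big(q+2+\big\lceil\log\lceil144m^8\zeta^{-4}\rceil\big\rceil\Big).$$
We may assume that $1/\varepsilon\ge2$ is an integer. By adding dummy subtasks with $\mathcal P_i=\{I\}$, we may also assume $n\ge\kappa_m\varepsilon^{-22m^3}$ for a sufficiently large $\kappa_m$. Set
$$b=\lceil\log n\rceil,\quad L=b/\varepsilon,\quad K=L^{11m^3},\quad D=D(K^{-2}),\quad \delta_1=\frac{\varepsilon}{64mDb\,\Lambda(n)},\quad \delta_2=\frac{\varepsilon}{8D\,\Lambda(K)}.$$

The set $\mathcal N$ of *labels* has one rational stochastic matrix from each box for $(n,\delta_1)$ that contains one. Using the boxes for $(K,\delta_2)$, partition $\mathcal N$ into *classes* of $d_K$-diameter at most $\delta_2$. A label $C$ is *available* to subtask $i$ if $d_n(C,P)\le\delta_1$ for some $P\in\mathcal P_i$.

### 4.2. Colorings and Sandwiches

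A *coloring* is a map $\chi:[m]\to\{0,\dots,m\}$ that is not identically zero. States with $\chi(s)\ne0$ are *colored*. There are at most $q$ colorings. Each defines three polytopes of stochastic matrices:

- $\mathrm{In}_\chi$: every row is supported on colored states.
- $\mathrm{Keep}_\chi$: the row of each colored state is supported on states of the same color.
- $\mathrm{Out}_\chi$: colored states of the same color have equal rows.

The set $\mathrm{Keep}_\chi$ contains $I$ and is closed under products. If $M\in\mathrm{Keep}_\chi$ and $Y\in\mathrm{Out}_\chi$, then $MY$ and $Y$ agree on colored rows. Hence
$$XMY=XY\qquad(X\in\mathrm{In}_\chi,\ M\in\mathrm{Keep}_\chi,\ Y\in\mathrm{Out}_\chi).\tag{4}$$

A sequence $(X,M_1,\dots,M_u,Y)$ with $u\ge1$ is a *$\zeta$-sandwich* if there is a coloring $\chi$ for which $X$, every product $M_i\cdots M_j$, and $Y$ are entrywise within $\zeta$ of $\mathrm{In}_\chi$, $\mathrm{Keep}_\chi$, and $\mathrm{Out}_\chi$, respectively.

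A label is *near* one of these polytopes if its $d_K$-distance to some member is at most $\delta_2$. Both nearness and availability are linear feasibility problems.

### 4.3. A Mixed-Integer Program over Trees

There are two kinds of symbols, each carrying a label $C\in\mathcal N$. *Main symbols* are $(\ell,C)$ with $0\le\ell\le D$. *Auxiliary symbols* are $(\ell,\chi,j,C)$ with $1\le\ell\le D$, $0\le j\le b$, and $C$ near $\mathrm{Keep}_\chi$.

At each level $\ell\ge1$ there are the following rules, written head $\to$ body.

- **R1.** $(\ell,C)\to$ one or two symbols $(\ell-1,\cdot)$.
- **R2.** $(\ell,C)\to(\ell-1,C_1)\,(\ell,\chi,b,C_2)\,(\ell-1,C_3)$, with $C_1$ near $\mathrm{In}_\chi$ and $C_3$ near $\mathrm{Out}_\chi$.
- **R3.** $(\ell,\chi,j,C)\to$ one or two symbols $(\ell,\chi,j-1,\cdot)$, for $j\ge1$.
- **R4.** $(\ell,\chi,0,C)\to(\ell-1,C)$.

A rule is admitted if its head label is within $d_n$-distance $15m\delta_1$ of the ordered product of its body labels. Its *pattern* is obtained by replacing every label with its class. Let $Z$ be the number of admitted rules plus $|\mathcal N|$.

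Fix a root label $C^\star$. Introduce a variable $x_R\ge0$ for each admitted rule and a variable $y_{iC}\ge0$ for each available pair.

The *supply* of a symbol is the sum of $x_R$ over the rules with that head. For $(0,C)$ it is $\sum_i y_{iC}$. The *demand* for a symbol is the sum of $x_R$ over its occurrences in bodies, plus one if the symbol is $(D,C^\star)$. The program $\mathrm{MIP}(C^\star)$ requires that:

1. $\sum_Cy_{iC}=1$ for every subtask $i$;
2. supply equals demand for every symbol;
3. for every pattern of kind R1, R2 or R4, the total of $x_R$ over that pattern is an integer.

Rules R3 carry no integrality constraint. This keeps a factor $\log n$ out of the number of integer variables.

### 4.4. The Planning Algorithm

**Algorithm 1: Workflow planning over a small interface**

1. Among the labels $C^\star$ for which $\mathrm{MIP}(C^\star)$ is feasible, choose one maximizing $\rho^\top C^\star g$. Let $(x,y)$ be a solution.
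2. Round the R1, R2 and R4 variables up or down, preserving every pattern total. Round the R3 variables down.
3. Give each subtask one available label. Each label $C$ must be used $\sum_i y_{iC}$ times, rounded up or down, and each class total must be preserved.
4. Create a leaf for each subtask. For each rule, create as many nodes as its rounded value, each with one ordered *slot* per body symbol. Add a root slot with symbol $(D,C^\star)$.
5. Place nodes in slots with identical symbols for as long as possible. Then place the remaining main nodes in the remaining main slots of the same level and class.
6. Leave unfilled auxiliary slots (*holes*) empty. Attach each unplaced auxiliary node (*orphan*) to an R2 node with the same $(\ell,\chi)$, immediately before its last child.
7. Read the subtasks from left to right. For each subtask $i$, use a matrix in $\mathcal P_i$ that witnesses the availability of its label.

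### 4.5. Unknown Dynamics

Suppose now that $\rho$ and $g$ are known, the transitions are unknown, and trajectories are observed for $T$ episodes. We use optimism (Jaksch et al., 2010) in the occupancy form of Rosenberg and Mansour (2019).

Let $\iota=\ln(nHSAT^2)$. Consider a subtask, layer, state $s$ and action $a$ visited $N$ times so far. Let $\hat p$ be the empirical transition row, chosen arbitrarily if $N=0$. Let
$$\beta=\sqrt{2(S+\iota)/\max\{N,1\}},$$
rounded up by at most 5% to a rational number.

For each entry state, take nonnegative occupancy variables $z(s,a,s')$ that satisfy flow conservation and
$$\sum_{s'}\big|z(s,a,s')-\hat p(s')z(s,a)\big|\le\beta\,z(s,a),\qquad z(s,a)=\sum_{s'}z(s,a,s').$$
The resulting exit distributions define a polytope $\widehat{\mathcal P}_i$. Each episode runs Algorithm 1 on these polytopes. It then executes the returned workflow, choosing actions in proportion to $z(s,a)$.

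## 5. Convergence Analysis

**High-level proof sketch.** (i) A product is only polylogarithmically sensitive to relative changes in its factors, so few labels suffice. (ii) An optimal workflow has a shallow tree of pairs and sandwiches, which gives a feasible solution. (iii) Rounding causes at most $K$ local defects, and $K$ is polylogarithmic in $n$. (iv) Defects inside sandwiches are absorbed by (4). The others cost only $\Lambda(K)\delta_2$ per level, so very coarse classes suffice. (v) For fixed $m$ and $\varepsilon$, the program therefore has only $(\log\log n)^{O(1)}$ integer variables.

Full proofs are in Appendix A. Throughout, $\rho$ is any probability vector and $g\in[0,1]^m$.

### 5.1. Key lemmas

**Lemma 1 (Sensitivity)** *Let $P_1,\dots,P_N$ be stochastic, and let $E_t\mathbf 1=0$ and $|E_t|\le P_t$. Then*
$$\Big|\sum_t\rho^\top P_1\cdots P_{t-1}E_tP_{t+1}\cdots P_Ng\Big|\le\big(5m(\log N+2)\big)^{m-1}.$$

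**Lemma 2 (Stability)** *Let $N\ge m^2$. Suppose two sequences of stochastic matrices $(X_t)$ and $(Y_t)$, of any common length, differ in at most $N$ positions and satisfy $d_N(X_t,Y_t)\le\delta$. Then*
$$\Big|\rho^\top\Big(\prod_tX_t-\prod_tY_t\Big)g\Big|\le\Lambda(N)\,\delta.$$

**Lemma 3 (Shallow factorization)** *Let $\zeta\in(0,1/2]$. Every nonempty finite sequence of stochastic matrices is the leaf sequence of an ordered tree of height at most $D(\zeta)$ with the following property. Each internal node either has two children, or the products under its children form a $\zeta$-sandwich.*

**Lemma 4 (Sizes)** *We have $m^2\le K\le n$, $\max\{\delta_1,1/K\}\le\delta_2/3$, and $20Zb\le K$. The number of integrality constraints is at most $\kappa_m\varepsilon^{-4m^2}(\log L)^{7m^3}$.*

**Lemma 5 (Feasibility)** *$\mathrm{MIP}(C^\star)$ is feasible for some label with $\rho^\top C^\star g\ge f^\star-\Lambda(n)\delta_1$.*

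**Lemma 6 (Rounding)** *For any solution of $\mathrm{MIP}(C^\star)$, steps 2–7 can be carried out. They use every subtask exactly once and attain value at least*
$$\rho^\top C^\star g-(3D+1)\Lambda(K)\delta_2-\big(15mD(b+1)+1\big)\Lambda(n)\delta_1.$$

### 5.2. Main theorems

**Theorem 1 (Efficient approximation scheme)** *For every $m\ge2$ and $\varepsilon\in(0,1/2]$, Algorithm 1 deterministically returns a workflow $w$ and matrices $P_i\in\mathcal P_i$ with*
$$\rho^\top P_{w_1}\cdots P_{w_n}g\ge f^\star-\varepsilon.$$
*Its running time is $\exp(\kappa_m\varepsilon^{-8m^2})\,\langle I\rangle^{O(1)}$, where the exponent of $\langle I\rangle$ is an absolute constant.*

*Sketch.* Lemmas 5 and 6 give the accuracy. Lemma 4 and integer programming in few variables give the running time.

**Theorem 2 (End-to-end regret)** *The learner of Section 4.5 plays workflows $w^{(t)}$ and policies $\pi^{(t)}$ with*
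$$\mathbb E\sum_{t=1}^T\big(f^\star-J(\pi^{(t)};w^{(t)})\big)\le\varepsilon T+1+3nH\sqrt{(S+\iota)SAT}.$$
*For fixed $m$, the choice $\varepsilon=\min\{1/2,(\log T)^{-1/(9m^2)}\}$ gives $o(T)$ regret in total time polynomial in $T$ and the problem size.*

*Sketch.* The planned value is optimistic up to $\varepsilon$. Its excess over the true return is bounded by the confidence radii met along the trajectory.

## 6. Hard Instances

Three families of instances show what cannot be improved. All have $H=1$ and one action, so the difficulty lies entirely in the ordering.

**Theorem 3 (Limits of workflow search)**

*(a) Let $m\ge3$, and let $m-1$ divide $n$. Consider any randomized procedure that learns about the instance only through $Q$ exact evaluations of $f$. On some instance with $f\in\{0,1\}$ and $f^\star=1$, it outputs a workflow of value 1 with probability at most*
$$(Q+1)\,\frac{(n+1)^{m-1}}{(m-1)^n}.$$

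*(b) For $m=5$, no algorithm attains additive error $\varepsilon$ in time $\mathrm{poly}(\langle I\rangle,1/\varepsilon)$ unless P = NP. Under the exponential time hypothesis, none does so in time $\exp(\varepsilon^{-o(1)})\,\mathrm{poly}(\langle I\rangle)$.*

*(c) If $m$ is part of the input, distinguishing $f^\star=1$ from $f^\star=0$ is NP-hard.*

Part (a) applies to the outer loop of Jiang et al. (2026) with any kernel chosen independently of the instance. On the same instances, for fixed $m$, Theorem 2 reaches any fixed accuracy in $\tilde O(n^2)$ episodes. Passing interface observations to the outer loop therefore gives an exponential gain over passing returns.

## 7. Conclusion

A bounded interface makes workflow search tractable, both computationally and statistically, whatever the dynamics inside the subtasks. The search must use that interface, because returns alone can hide it for exponentially long.

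The guarantee is additive, and its benchmark is the best fixed order with closed-loop control inside subtasks. It does not cover routing problems whose hand-off state must identify the previous subtask. The constants are far too large for direct use. Finding a practical scheme, and competing with orders that adapt during an episode, are natural next questions.

## References

S. Agrawal, J. Sethuraman, and X. Zhang. On optimal ordering in the optimal stopping problem. *EC*, 2020.

J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

N. Fijalkow, H. Gimbert, and Y. Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. *LICS*, 2012.

H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.

M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

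K. Jansen. An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation with a constant number of integral variables. *SIAM J. Discrete Math.*, 24, 2010.

G. Jiang, S. Hong, M. Imani, N. D. Bastian, and T. Lan. Workflow search reinforcement learning over structured decompositions. *L4DC*, 2026.

R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.*, 12, 1987.

Y. Kawase, K. Makino, and K. Seimi. Optimal composition ordering problems for piecewise linear functions. *Algorithmica*, 80, 2018.

S. Kubo, K. Makino, and S. Sakamoto. Composition orderings for linear functions and matrix multiplication orderings. *ISAAC*, 2024.

H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8, 1983.

A. Liu, R. Paes Leme, M. Pál, J. Schneider, and B. Sivan. Variable decomposition for prophet inequalities and optimal ordering. *EC*, 2021.

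L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.

D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. *EC*, 2021.

I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.*, 72, 1990.

I. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, 4, 2008.

J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

T. Steinke, S. Vadhan, and A. Wan. Pseudorandomness and Fourier-growth bounds for width-3 branching programs. *Theory of Computing*, 13, 2017.

R. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 112, 1999.

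P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.*, 21, 1969.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

## Appendix A. Proofs for Sections 5 and 6

### Proof of Lemma 1

Let $\Sigma_m$ be the supremum of the left side over instances of dimension $m$ and length at most $N$. Then $\Sigma_1=0$. For $m\ge2$ we reduce the dimension by a random restriction.

**Step 1: Decompose one factor.** Drop the index $t$. Let $\sigma$ be the 0–1 stochastic matrix that selects a largest entry in each row of $P$. Put
$$c=\max_s\big(1-\max_{s'}P(s,s')\big)\le1-1/m.$$
If $c=0$, then $E=0$ and we leave this factor unchanged.

Otherwise $P=(1-c)\sigma+cQ$ with $Q$ stochastic. At unselected entries, $|E|\le P=cQ$. At selected entries, $|E|\le c$, because the rows of $E$ sum to zero. Thus $|E|\le c(\sigma+Q)$.

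There is a stochastic matrix $F\le\sigma+Q$ with a zero column. If $\sigma$ has a zero column, take $F=\sigma$. Otherwise $\sigma$ is a permutation matrix. A row $s$ attaining $c$ has $Q$-entry zero at its selected position, so we obtain $F$ by replacing row $s$ of $\sigma$ with row $s$ of $Q$.

Set $\hat P=(\sigma+Q)/2$ and $\alpha=c/(2m)$. Since $1-c\ge1/m$,
$$\alpha(\hat P+F)\le\tfrac{3c}{4m}(\sigma+Q)\le P.$$
Therefore $P=\alpha\hat P+\alpha F+(1-2\alpha)G$ for a stochastic $G$. Also $|E/\alpha|\le4m\hat P$.

**Step 2: Randomize.** Independently for each $t$ with $c>0$, replace $(P_t,E_t)$ by $(\hat P,E/\alpha)$, $(F,0)$ or $(G,0)$, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. By multilinearity, the original sum is the expectation of the new one.

Let $\lambda$ be the largest number of $\hat P$ outcomes with no $F$ outcome between them. Given the positions where one of these two outcomes occurs, the outcomes there are independent fair coins. Hence $\Pr(\lambda\ge j)\le N2^{-j}$, and so $\mathbb E\lambda\le\log N+2$.

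**Step 3: Remove a state.** Fix the outcomes and cut after each $F$. Let $W_1,\dots,W_u$ be the products of the resulting blocks. Let $\dot W_j$ be the sum, over positions in block $j$, of the block product with that factor replaced by its perturbation. Then $\dot W_j\mathbf 1=0$ and $|\dot W_j|\le4m\lambda W_j$. The sum to be bounded is
$$\sum_j\rho^\top W_1\cdots W_{j-1}\dot W_jW_{j+1}\cdots W_ug.$$

The first and last terms are each at most $2m\lambda$ in absolute value. For $j<u$, the matrix $W_j$ has a zero column $z_j$, which is also zero in $\dot W_j$. For $1<j<u$, delete row $z_{j-1}$ and column $z_j$ from both matrices. This leaves the middle terms unchanged and turns them into an instance of dimension $m-1$. Their total is therefore at most $4m\lambda\Sigma_{m-1}$ in absolute value.

Taking expectations gives $\Sigma_m\le4m(\log N+2)(\Sigma_{m-1}+1)$. Hence $\Sigma_m+1\le5m(\log N+2)(\Sigma_{m-1}+1)$, and induction finishes the proof. ∎

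### Proof of Lemma 2

Multiply out the runs on which the two sequences agree, leaving at most $2N+1$ factors. Interpolate by $P_t=(1-u)X_t+uY_t$ for $u\in[0,1]$. The direction $E_t=Y_t-X_t$ has zero row sums and satisfies $|E_t|\le\delta(P_t+1/N)$.

Fix $u$ and define $E'_t$ as follows. It agrees with $E_t$ where $P_t<1/N$. At one largest entry of each row of $P_t$, it takes the value that makes the row sum zero. Elsewhere it vanishes.

Entries of the first kind have magnitude at most $2\delta/N$. The compensating entry has magnitude at most $2m\delta/N\le2\delta/m$, and it sits where $P_t\ge1/m$. Consequently $|E_t-E'_t|\le4\delta P_t$.

By Lemma 1, the directions $E_t-E'_t$ contribute at most $4\delta(5m(\log N+4))^{m-1}$ to the derivative of $\rho^\top\prod_tP_t\,g$. At most $N$ of the $E'_t$ are nonzero, and each contributes at most $2m\delta/N$. Integrating over $u$ proves the claim. ∎

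### Proof of Lemma 3

Put $\tau=\zeta/(2m^2)$ and $\theta=\tau^2/3$, so that $\theta^{-2}=144m^8\zeta^{-4}$.

A *walker* through an interval $I$ of the sequence is a Markov chain that uses the matrices of $I$ in order. Let $\nu_k(I)$ be the maximum, over starting states, of the probability that $k$ independent walkers are in distinct states at all times, including both ends. Then $\nu_1=1$ and $\nu_{m+1}=0$. By the Markov property, $\nu_k(II')\le\nu_k(I)\nu_k(I')$.

Call a nonempty interval *$k$-separated* if $\nu_k(I)\ge1-\theta$. We show by downward induction that every $k$-separated interval has a valid tree of height at most $h_k$, where
$$h_{m+1}=0,\qquad h_k=h_{k+1}+q+2+\big\lceil\log\lceil\theta^{-2}\rceil\big\rceil.$$
The case $k=m+1$ is vacuous. The case $k=1$ is the lemma, since $h_1=D(\zeta)$. Fix a $k$-separated interval $I$.

**Step 1: Form blocks in which $k+1$ walkers collide.** Cut $I$ from the left into shortest nonempty segments that are not $(k+1)$-separated. A $(k+1)$-separated suffix may remain. Removing the last matrix of a segment leaves an empty or $(k+1)$-separated interval. Each segment therefore has a tree of height at most $h_{k+1}+1$.

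Group the segments into blocks of $\lceil\theta^{-2}\rceil$, and call the remainder the tail. Balanced binary trees give every block, and the tail, height at most
$$h'=h_{k+1}+1+\big\lceil\log\lceil\theta^{-2}\rceil\big\rceil.$$
Every block satisfies $\nu_{k+1}\le(1-\theta)^{\theta^{-2}}\le\theta$. If there is no block, we are done. Otherwise number the block boundaries $0,1,\dots$, and write $W_{t,u}$ for the product between boundaries $t<u$.

**Step 2: Color the boundaries.** Take independent walkers $\xi^1,\dots,\xi^k$ through $I$ among which a collision has probability at most $\theta$. Let $p_t^c$ be the law of $\xi^c$ at boundary $t$, and put
$$U_t^c=\{s:p_t^c(s)\ge\tau\}.$$
These sets are nonempty, and $p_t^c(U_t^c)\ge1-m\tau$. For fixed $t$ they are disjoint, since a common state would give collision probability at least $\tau^2>\theta$. Let $\chi_t$ give color $c$ to $U_t^c$ and leave all other states uncolored.

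**Step 3: Add one walker.** Start a further independent walker $\eta$ from an arbitrary state $s$ at boundary $t$, and let $u>t$. During the next block, some two of the $k+1$ walkers meet with probability at least $1-\theta$. So $\eta$ meets some $\xi^c$ with probability at least $1-2\theta$. Letting $\eta$ follow the first walker it meets preserves its law. Hence
$$W_{t,u}\Big(s,\ \bigcup_cU_u^c\Big)\ge1-2\theta-km\tau\ge1-\zeta.\tag{5}$$

Now suppose $s\in U_t^c$. Conditioned on $\xi^c$ being at $s$ at boundary $t$, its future has the same joint law with the other walkers as $\eta$ has. The conditioning event has probability at least $\tau$. Therefore $\eta$ meets some $\xi^{c'}$ with $c'\ne c$ with probability at most $\theta/\tau$.

It follows that $\eta$ meets $\xi^c$ in the next block with probability at least $1-2\theta-\theta/\tau\ge1-\tau$. Coupling these two walkers gives
$$\|W_{t,u}(s,\cdot)-p_u^c\|_{\mathrm{TV}}\le\tau,\qquad W_{t,u}(s,U_u^c)\ge1-(m+1)\tau\ge1-\zeta.\tag{6}$$

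By (5), moving the stray mass puts $W_{t,u}$ within $\zeta$ of $\mathrm{In}_{\chi_u}$. By the first part of (6), it is within $\zeta$ of $\mathrm{Out}_{\chi_t}$. By the second part, it is within $\zeta$ of $\mathrm{Keep}_{\chi_t}$ whenever $\chi_t=\chi_u$.

**Step 4: Remove one coloring at a time.** We claim that a run of blocks whose interior boundaries carry at most $j$ distinct colorings has a tree of height at most $h'+j$. If it has no interior boundary, it is a single block.

Otherwise choose a coloring $\chi$ that occurs at an interior boundary, and cut at all its interior occurrences. Each piece has at most $j-1$ interior colorings. One cut gives a binary node. Several cuts give a $\zeta$-sandwich by Step 3: the first piece ends at a $\chi$-boundary, the last starts at one, and every run of middle pieces does both. This proves the claim.

Apply the claim with $j=q$, and join the tail by a binary node. The height is at most $h'+q+1=h_k$. ∎

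### Proof of Lemma 4

After padding, $n$ and $L$ exceed any required constant depending on $m$. Thus $K\ge m^2$, and
$$K=b^{11m^3}\varepsilon^{-11m^3}\le\sqrt n\cdot\sqrt n=n.$$
Monotonicity of $\Lambda$ now gives $\delta_1\le\delta_2/3$.

Since $D=O_m(\log L)$,
$$\delta_2^{-1}=O_m(\varepsilon^{-1}\log^mL)\le K/3,\qquad \delta_1^{-1}=O_m(\varepsilon^{-1}b^m\log L)\le L^{m+1}.$$
By (3), $|\mathcal N|\le L^{(m+3)m^2}$. A rule contains at most four labels, so $Z=O_m(Db|\mathcal N|^4)$. Therefore
$$20Zb\le L^{4m^3+12m^2+3}\le K.$$

By (3) again, there are $O_m\big((\varepsilon^{-1}\log^{m+1}L)^{m^2}\big)$ classes. A constrained pattern is determined by its kind, its level, at most one coloring, and at most four classes. The stated bound follows from $4m^2(m+1)+1\le7m^3$. ∎

### Proof of Lemma 5

Apply Lemma 3 with $\zeta=K^{-2}$ to an optimal sequence in (1). Insert unary nodes above the leaves until every leaf has depth $D$. A node at depth $d$ is a main node of level $D-d$.

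In each sandwich, place an auxiliary node above every middle child. Then pair consecutive auxiliary nodes for $b$ rounds, giving an unpaired node a unary parent. One node remains. Every auxiliary node covers a run of middle children.

Label each node with an element of $\mathcal N$ within $d_n$-distance $\delta_1$ of its true product, using equal labels for equal products. The leaf labels are then available. By (2), the distance between a head label and the product of its body labels is at most
$$(1+\delta_1)(1+m\delta_1)^3-1\le15m\delta_1.$$

Entrywise distance $K^{-2}$ implies $d_K$-distance at most $1/K$. By (2) and Lemma 4, the labels in a sandwich are therefore within $(1+\delta_2/3)^2-1\le\delta_2$ of the required polytopes.

Every node thus uses an admitted rule, and counting the nodes gives an integral solution. Lemma 2, applied to the single root matrix, gives the bound on its value. ∎

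### Proof of Lemma 6

**Step 1: The construction gives a workflow.** Step 2 of the algorithm is possible because the pattern totals are integers.

At level 0, the supply of each class equals its demand, which is an integer combination of pattern totals. View $y$ as a flow from subtasks through labels to classes. Integrality of network flows with integer lower and upper bounds gives the assignment in step 3.

For main symbols, supply and demand summed over a level and class are unchanged by rounding. So step 5 places every main node and fills every main slot.

Suppose an orphan with parameters $(\ell,\chi)$ exists. Then $x$ is positive on a rule whose head has these parameters. Following the balance equations upward, $x$ is positive on an R2 rule with the same $(\ell,\chi)$. Its pattern total is a positive integer, so the node required in step 6 exists.

Order the symbols so that main level $\ell-1$ precedes the auxiliary indices $j=0,\dots,b$ of level $\ell$, which precede main level $\ell$. Every node except the unique main node of level $D$ has exactly one parent, and that parent is later in this order. The result is therefore a tree containing every subtask once. Each subtask lies under exactly one main node of each level. Each main node has a subtask under it, because all main slots are filled.

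**Step 2: Count the defects.** Each rule count and each leaf-label count changes by less than one. A rule involves at most four symbols. So at most $4Z$ nodes and slots remain after identical symbols have been matched.

Call every R4 node *intact*. Call an R3 node intact if all its slots are filled by intact nodes. Call an R2 node *damaged* if it received an orphan, or if its middle slot does not hold an intact node. Each damaged node can be charged to its own hole or orphan, so there are at most $4Z$ damaged nodes.

Each hole makes at most $b$ auxiliary nodes non-intact, and each non-intact node has at most one intact child. A maximal intact node in the middle of a damaged node is one of three things: such a child, an orphan, or the occupant of the middle slot. Counting also the two outer children, the damaged nodes together involve at most
$$4Zb+4Z+4Z+8Z\le20Zb\le K\tag{7}$$
pieces.

**Step 3: Compare consecutive levels.** Let $\Pi_\ell$ be the left-to-right product of the labels of the main nodes of level $\ell$, and put $v_\ell=\rho^\top\Pi_\ell g$. We turn $\Pi_{\ell-1}$ into $\Pi_\ell$ in four stages, bounding the change of value at each stage by Lemma 2.

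1. Replace the label of each main node of level $\ell-1$ by the label of its slot. At most $4Z\le K$ factors change, each within its class. The cost is at most $\Lambda(K)\delta_2$.

2. For $j=1,\dots,b$, replace the product of the children's labels at each intact auxiliary node of index $j$ by that node's label. Each round changes at most $n$ disjoint factors. The total cost is at most $15mb\Lambda(n)\delta_1$.

3. Each damaged node now contributes $C_1M_1\cdots M_uC_3$ with $u\ge0$, where each $M_i$ is near $\mathrm{Keep}_\chi$. In all damaged nodes at once, move these factors into $\mathrm{In}_\chi$, $\mathrm{Keep}_\chi$ and $\mathrm{Out}_\chi$. By (7), this costs at most $\Lambda(K)\delta_2$. By (4), each middle product can now be replaced at no cost by a member of $\mathrm{Keep}_\chi$ within $\delta_2$ of the slot label $C_2$. Moving back to $C_1C_2C_3$ changes at most $12Z\le K$ factors and costs at most another $\Lambda(K)\delta_2$.

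4. Every main node of level $\ell$ now contributes the product of its body labels. Replace that product by its head label, at total cost at most $15m\Lambda(n)\delta_1$.

Thus
$$|v_\ell-v_{\ell-1}|\le3\Lambda(K)\delta_2+15m(b+1)\Lambda(n)\delta_1.$$
By availability, the value of the output is within $\Lambda(n)\delta_1$ of $v_0$. The root's label is in the class of $C^\star$, so $|v_D-\rho^\top C^\star g|\le\Lambda(K)\delta_2$. Summing over the levels proves the lemma. ∎

### Proof of Theorem 1

By Lemmas 5 and 6, the total loss is at most
$$4D\Lambda(K)\delta_2+32mDb\Lambda(n)\delta_1=\varepsilon.$$
Deleting the dummy subtasks does not change the product.

We use the following result: a rational mixed-integer linear program with $p$ integer variables can be solved in time $p^{O(p)}$ times a fixed polynomial in its length (Lenstra, 1983; Kannan, 1987).

Introduce one integer variable per constrained pattern. By Lemma 4, the logarithm of the factor $p^{O(p)}$ is at most
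$$\kappa_m\varepsilon^{-4m^2}(\log L)^{8m^3}\le\kappa_m^2\varepsilon^{-8m^2}+(\log L)^{16m^3}.$$
Since $\log L=\log b+\log(1/\varepsilon)$, the last term is at most $\kappa_m/\varepsilon+\log n$.

There are at most $Z\le n$ labels and rules. All other work is linear programming, flow computation and tree assembly, of size polynomial in $\langle I\rangle$ and the padded $n$. The cost of padding is absorbed by $\exp(\kappa_m\varepsilon^{-8m^2})$. ∎

### Proof of Theorem 2

For $N$ independent samples from a law $p$ on $S$ points, Weissman et al. (2003) show that
$$\Pr(\|\hat p-p\|_1\ge x)\le2^Se^{-Nx^2/2}.$$
Take a union bound over the at most $nHSA$ transition rows and over $1\le N\le T$. For $N=0$, the radius is at least 2. So with probability at least $1-1/T$, every true row always lies within its radius $\beta$. Episodes that begin with a violated radius contribute at most 1 to the expected regret.

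Consider an episode that begins with all radii valid. Then $\mathcal P_i\subseteq\widehat{\mathcal P}_i$, so the planned value is at least $f^\star-\varepsilon$. That value is the return of the executed workflow and policy under the rows $z(s,a,\cdot)/z(s,a)$. Where $z(s,a)=0$, we use $\hat p$, and at states of zero occupancy the policy is arbitrary.

These rows may depend on the entry state, but each is within $2\beta$ of the true row in $\ell_1$. Couple the planned and true trajectories until they first differ. Since payoffs lie in $[0,1]$, the two returns differ by at most the expected sum of $\beta$ along the true trajectory.

Every layer of every subtask is visited once per episode. Also, $\sum_{j=0}^{N-1}\max\{j,1\}^{-1/2}\le2\sqrt N$. By Cauchy–Schwarz, the radii met over all episodes sum to at most
$$1.05\cdot nH\sqrt{2(S+\iota)}\cdot2\sqrt{SAT}\le3nH\sqrt{(S+\iota)SAT}.$$
This proves the regret bound. For the stated $\varepsilon$, the exponential factor in Theorem 1 is $\exp(O_m((\log T)^{8/9}))=T^{o(1)}$. ∎

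### Proof of Theorem 3

**(a)** Hide an ordered partition of the subtasks into $m-1$ groups of equal size. Start in state 1, and let state $m$ be absorbing. A subtask in group $j$ sends every state $s\le j$ to $j$ and every other state to $m$. Pay 1 at every state except $m$.

A workflow has value 1 exactly when its groups appear in order. So each workflow succeeds for exactly one partition. The number of partitions is the largest of at most $(n+1)^{m-1}$ multinomial coefficients that sum to $(m-1)^n$.

Choose the partition uniformly and fix the procedure's randomness. Success requires the partition to match one of the at most $Q+1$ workflows that the procedure queries or outputs when all answers are zero. Averaging gives the bound.

**(b)** We reduce from 3-Partition. The input is a list of positive integers $a_1,\dots,a_{3k}\in(B/4,B/2)$ with sum $kB$, and the question is whether they split into $k$ groups of sum $B$. This is NP-hard even when $B$ is polynomial in $k$ (Garey and Johnson, 1979).

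Use $n=4k$ operations on a pair $(x,z)$, starting from $(0,0)$. Item $i$ adds $a_i$ to $x$. Each of $k$ markers subtracts $B$ from $x$ and then adds $x^2$ to $z$. The final value $z(w)$ is a nonnegative integer. It is zero for some $w$ exactly when the partition exists.

Each operation acts on the row vector $(1,x,x^2,z)$ by an upper unitriangular matrix with entries $O(B^2)$. Conjugating by $\mathrm{diag}(1,\eta,\eta^2,\eta^3)$ gives matrices $U_i=I+O(\eta B^2)$ with
$$e_1^\top U_{w_1}\cdots U_{w_n}e_4=\eta^3z(w).$$

We make these stochastic by a near-identity version of the embedding of Turakainen (1969). Let $\Omega=\mathbf 1\mathbf 1^\top/5$. Fix a rational $5\times4$ matrix $G$ whose columns span $\mathbf 1^\perp$, and put $G^+=(G^\top G)^{-1}G^\top$. Then $G^+G=I$ and $GG^+=I-\Omega$. Define
$$P_i=\Omega+(1-1/n)GU_iG^+,\qquad \rho^\top=\mathbf 1^\top/5+c\,e_1^\top G^+,\qquad g=\mathbf 1/2-c\,Ge_4.$$

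Take a sufficiently small absolute rational constant $c>0$ and $\eta=c/(nB^2)$. Then $\rho$ is a probability vector and $g\in[0,1]^5$. Each $P_i=(1-1/n)I+\Omega/n+O(\eta B^2)$ is stochastic. Multiplying out,
$$f(w)=\tfrac12-c^2(1-1/n)^n\eta^3z(w).$$
Yes and no instances are therefore separated by an inverse-polynomial gap. The first running time in (b) would solve 3-Partition in polynomial time. The second would solve it, and hence 3-SAT, in time $\exp(N^{o(1)})$ on inputs of length $N$.

**(c)** Given a directed graph, let the interface consist of its vertices, a start state and an absorbing failure state. There is one subtask per vertex $v$. It sends the start state and every in-neighbor of $v$ to $v$, and every other state to failure. Pay 1 outside the failure state. Then $f^\star=1$ if the graph has a Hamiltonian path, and $f^\star=0$ otherwise. ∎
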